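# Limits of Self-Play in Approximately Constant-Sum Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret self-play produces an approximate coarse correlated equilibrium (CCE), from which each agent takes its marginal strategy. MacQueen and Wright (2023) showed that if an $n$-player game is within $\delta$ of a constant-sum polymatrix game, the marginals of every CCE have Nash gap at most $2(n+1)\delta$. We ask whether a better algorithm can remove the factor $n$.

We consider algorithms that query payoffs at pure strategy profiles and reach regret $(2-\xi)\delta$, for a fixed $\xi\in(0,1)$. In games with $O(n)$ private types and constantly many actions per player, they need $e^{\Omega(n)}$ queries to improve the bound by more than a constant factor. This holds even if the polymatrix game is known, in which case regret and gap $2\delta$ need no queries at all.

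We also determine the trade-off. With $D$ types per player, a sufficiently large constant number of actions and payoffs bounded by $n\delta$, the best gap that $T$ queries can guarantee is $\Theta(n\delta\min\{1,D/\ln T\})$, for $\ln n\le D\le c'n$ and $n^{10}\le T\le e^{c'n}$, where $c'>0$ depends on $\xi$. For explicitly given two-action polymatrix games, reaching regret $\delta/36$ together with gap $n^{1-\alpha}\delta$ is PPAD-hard for every fixed $\alpha\in(0,1)$.

## 1 Introduction

Self-play with a no-regret algorithm is a standard way to train agents for large games, including multiplayer poker (Brown and Sandholm, 2019). During training, the agents' actions become correlated through their shared history. At deployment this correlation is discarded, and each agent plays its own average, or *marginal*, strategy.

In a constant-sum polymatrix game, where utilities are sums over two-player constant-sum subgames, the marginals of a coarse correlated equilibrium (CCE) form a Nash equilibrium (Cai et al., 2016). MacQueen and Wright (2023) made this fact robust. If an $n$-player game is within $\delta$ of a constant-sum polymatrix game, then the marginals of any CCE form a $2(n+1)\delta$-Nash equilibrium. The same argument is the first step of their guarantee against new opponents.

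With payoffs in $[-1,1]$, this bound says nothing once $\delta$ reaches $1/n$. Yet any Nash equilibrium of the nearby polymatrix game is a $2\delta$-Nash equilibrium of the original game, whatever the value of $n$. Low regret is easy to obtain, and so is a Nash gap of $O(\delta)$. It is natural to look for an algorithm that obtains both, perhaps by steering the learners away from correlation, as Sychrovský et al. (2025) do empirically.

We show that no query-efficient algorithm does so in all games. For example, take $\delta=1/n$ and $n$ large. We construct games with payoffs in $[-1,1]$, in which players move once after seeing a private type, and in which a $(2/n)$-Nash equilibrium is known before training begins. Any algorithm that lowers regret from $2/n$ to $1.99/n$ must either make exponentially many pure-profile queries or, with high probability, leave some player with a *constant* incentive to deviate from its marginal strategy.

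More generally, with $D$ types per player, a gap of order $n\delta/k$ costs $e^{\Theta(kD)}$ queries, provided that $D\ge\ln n$, $kD$ is at most a small multiple of $n$, and payoffs are bounded by $n\delta$. The upper bound comes from running self-play in many restricted games and mixing the results. We also prove PPAD-hardness when the game is given explicitly.

Learning near zero-sum polymatrix games has been studied for Q-learning by Hussain et al. (2023), and Li and Huang (2026) certify the Nash gap of average strategies during training. Neither work concerns what an arbitrary algorithm can achieve. Exponential query bounds for Nash equilibria are due to Babichenko (2016) and Rubinstein (2016). Rescaling their games gives hardness only for gaps below $2\delta$, and no hardness result for Nash equilibria alone can go further once the polymatrix game is known.

Several refinements of correlated play are also known to be hard (Barman and Ligett, 2015; Anagnostides et al., 2026). The closest result in technique is that of Anagnostides and Zheng (2026), who show that information-value-free correlated equilibria need exponentially many queries. They use an imitation game to force a correlated distribution to concentrate near a fixed point, as we do. Our setting gives much less control over the players. Most of them are subject only to an external regret bound that is nearly their whole payoff range, and the Nash condition may constrain just one player. We credit the other ingredients where they are used.

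We first define the problem, then present the lower bound, the algorithm and the hardness result. Proofs omitted from the main text are in Appendix A.

## 2 Background

**Games with private types.** In an *$(n,D,b)$-game*, chance draws a type for each of $n$ players from a known distribution. Each player has at most $D$ possible types and sees only its own. The players then simultaneously choose among at most $b$ actions each, and receive payoffs that depend on all types and actions. These are one-move extensive-form games with at most $D$ information sets per player. Normal-form games are the case $D=1$.

A pure strategy $\rho_i$ maps types to actions, and $u_i(\rho)$ is player $i$'s expected payoff under the pure profile $\rho$. We extend $u_i$ multilinearly to mixed profiles $s$. Utility is additive over a player's own types:
$$u_i(\rho)=\sum_\theta v_i(\theta,\rho_i(\theta);\rho_{-i}).\tag{1}$$
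If payoffs are bounded by $U$ in absolute value, then $|v_i(\theta,\cdot\,;\cdot)|\le U\Pr[i\text{ has type }\theta]$.

**Coarse correlated equilibria.** A distribution $\mu$ over pure profiles is an *$\epsilon$-CCE* if $\mathbb E_{\rho\sim\mu}[u_i(\rho_i',\rho_{-i})-u_i(\rho)]\le\epsilon$ for all $i$ and $\rho_i'$. The empirical distribution of play is an $\epsilon$-CCE exactly when every player has average external regret at most $\epsilon$. The *marginal strategy* $s_i^\mu$ is the law of $\rho_i$ under $\mu$. In the profile $s^\mu$, the players use these strategies independently.

**Constant-sum polymatrix games.** A game $\check G$ is *constant-sum polymatrix* (CSP) if its utilities have the form $\check u_i(\rho)=\sum_{j\ne i}\check u_{ij}(\rho_i,\rho_j)$ and $\sum_i\check u_i$ is constant. A game $G$ on the same pure strategies is *within $\delta$* of $\check G$ if $|u_i(\rho)-\check u_i(\rho)|\le\delta$ for all $i$ and $\rho$. It is *$\delta$-CSP* if it is within $\delta$ of some CSP game. Throughout, $\delta>0$.

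**Payoff queries.** A *query* names a pure profile $\rho$ and returns $u_1(\rho),\dots,u_n(\rho)$. Algorithms may be randomized, adaptive and centralized, and may use unlimited computation. They may output any distribution $\mu$, whether or not it is an empirical distribution of play.

## 3 The Cost of Marginalization

**Definition 3.1 (Nash gap).** Let $\mathrm{gap}_i(s)\doteq\max_{\rho_i'}u_i(\rho_i',s_{-i})-u_i(s)$ and $\mathrm{gap}(s)\doteq\max_i\mathrm{gap}_i(s)$.

**Proposition 3.2 (MacQueen and Wright, 2023, Proposition 4.8).** *If $G$ is within $\delta$ of a CSP game $\check G$ and $\mu$ is a CCE of $G$, then $s^\mu$ has gap at most $2n\delta$ in $\check G$ and at most $2(n+1)\delta$ in $G$.*

There is a simple baseline for comparison. Let $s$ be a Nash equilibrium of $\check G$. Passing to $G$ changes the gain from any deviation by at most $2\delta$. Hence the product distribution of $s$ is a $2\delta$-CCE of $G$ whose marginals have gap at most $2\delta$. If $\check G$ is known, finding it takes no queries.

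### 3.1 A Simple Game with a Large Gap

Consider a leader and $n-1$ followers. Each follower picks one of $m$ colors and always receives $0$. The leader either picks a color or abstains. If it picks a color, it gains $\delta$ for each follower that matches it and loses $\delta$ for each that does not. If it abstains, it gains $\delta$ per follower. Charging these amounts to the followers gives a CSP game, so the game is $\delta$-CSP.

Let $\mu$ recommend one uniformly random color to everyone. The leader receives its maximum payoff, so $\mu$ is a CCE. Under $s^\mu$, the leader gains $2(n-1)(1-1/m)\delta$ by abstaining. Thus Proposition 3.2 is nearly exact for the worst CCE.

This example places no limit on algorithms, since agreeing on a fixed color is a Nash equilibrium. To obtain such a limit, we need games in which every CCE that can be *found* has a large gap.

## 4 Lower Bounds via Forecasting

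**Theorem 4.1.** *For every $\xi\in(0,1)$ there are constants $c\in(0,1)$ and $b\ge2$ with the following property. Let $\delta>0$, and let $n,D,k$ be positive integers with $1/c\le kD\le cn$. There is a CSP game $\check G$ and a distribution over $(n,D,b)$-games $G$, all within $\delta$ of $\check G$ and with payoffs bounded by $n\delta$, on which every algorithm making at most $e^{ckD}$ queries fails in the following sense. With probability at least $1-e^{-ckD}$, its output $\mu$ satisfies at least one of:*

1. *$\mu$ is not a $(2-\xi)\delta$-CCE of $G$;*
2. *some player $i$ with $u_i=\check u_i$ has $\mathrm{gap}_i(s^\mu)>cn\delta/k$.*

Since $\check G$ is fixed, the algorithm may know it. The baseline of Section 3 therefore shows that the regret threshold $2\delta$ is sharp. Taking $k=1$ and $D=\lfloor cn\rfloor$ shows that improving either bound in Proposition 3.2 to $cn\delta$ takes $e^{\Omega(n)}$ queries.

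The player in case 2 also loses utility at deployment. Its utility is polymatrix, so a fixed deviation earns the same against $\mu$ as against $s^\mu_{-i}$. If $\mu$ is a $(2-\xi)\delta$-CCE, it follows that
$$\mathbb E_{\rho\sim\mu}[u_i(\rho)]-u_i(s^\mu)>cn\delta/k-2\delta .$$
This loss occurs against the marginals of the player's own training partners.

Private types are not needed to rule out algorithms with polynomially many queries.

**Corollary 4.2.** *Fix $\xi\in(0,1)$ and $C\ge1$, and let $n$ be sufficiently large. Suppose an algorithm makes at most $n^C$ queries and, with probability at least $2/3$, returns a $(2-\xi)\delta$-CCE whose marginals have gap at most $\gamma$. If it does so in all $n$-player $\delta$-CSP normal-form games with at most $n$ actions per player, then $\gamma=\Omega(n\delta/C)$. If it does so in all those with at most $b$ actions, then $\gamma=\Omega(n\delta/(C\ln n))$. The implied constants depend only on $\xi$.*

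*Proof.* The induced normal form of an $(n,D,b)$-game has at most $b^D$ actions per player. Apply Theorem 4.1 with $k=\lceil C\ln n/(cD)\rceil$, taking $D=\lfloor\log_b n\rfloor$ for the first claim and $D=1$ for the second. ∎

We build the games in three steps. For a list $x=(x_1,\dots,x_d)$ of numbers or vectors, write $\|x\|^2\doteq\frac1d\sum_j|x_j|^2$, where $|\cdot|$ is the Euclidean norm. Let $\kappa\doteq1/40$, and call $x$ an *approximate fixed point* of $f$ if $\|f(x)-x\|\le\kappa$.

### 4.1 Hidden Fixed Points

The first step is a version of Rubinstein's (2016) lower bound for Euclidean fixed points, which builds on Hirsch et al. (1989). This step is not new. We include a short proof, based on a variant of the map of Lin and Sternfeld (1985), so that the constants can be checked.

**Lemma 4.3.** *Let $L\doteq\lfloor e^{d/10^4}\rfloor\ge2$. There is a distribution over $320$-Lipschitz maps $f:[-1,1]^d\to[-1,1]^d$ such that an algorithm making at most $L$ evaluations of $f$ evaluates an approximate fixed point with probability at most $2/L$.*

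### 4.2 Scores That Are Hard to Earn

A player whose utility has range less than $2\delta$ can meet a regret bound of $(2-\xi)\delta$ while playing badly most of the time. We therefore need scores in $[0,1]$ for which a perfect action always exists, but even a small expected score is hard to earn. We obtain them by multiplying many tests. Each test is applied to the distribution that remains after reweighting by the earlier ones. Hardness amplification for Nash equilibria with a constant number of players is studied by Deng et al. (2026).

**Lemma 4.4.** *Let $0<\zeta<1/2$, and set*
$$R\doteq\lceil8\kappa^{-2}\ln(1/\zeta)\rceil,\qquad A\doteq\{-1,1\}^R,\qquad\Lambda\doteq2^{R/2}(1+321/\zeta)^R.$$
*Let $f:[-1,1]^d\to[-1,1]^d$ be $320$-Lipschitz. There is a procedure that takes a list $\pi\in\Delta(A)^d$ of distributions on $A$, evaluates $f$ at $R$ points $x^1(\pi),\dots,x^R(\pi)$, and returns scores $W_j(a;\pi)\in[0,1]$ for $j\le d$ and $a\in A$, such that the following hold.*

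1. *For every $j$ and $\pi$, $\max_aW_j(a;\pi)=1$.*
2. *For all $\pi,\pi'$, $\frac1d\sum_j\max_a|W_j(a;\pi)-W_j(a;\pi')|\le\Lambda\|\pi-\pi'\|$.*
3. *If $\sum_a\pi_j(a)W_j(a;\pi)\ge\zeta$ for all but at most $\kappa^2d/8$ indices $j$, then some $x^r(\pi)$ is an approximate fixed point of $f$.*

### 4.3 The Forecasting Game

The scores depend on distributions, whereas payoffs can depend only on realized actions. We add players whose actions report these distributions.

Apply Lemma 4.4 with $\zeta\doteq\xi/8$ and $d\doteq kD$, and set
$$\eta\doteq\left(\frac{\kappa^2\zeta}{80\Lambda}\right)^2,\qquad\beta\doteq\frac{\xi\delta}8,\qquad g\doteq\left\lfloor\frac n{2d}\right\rfloor .$$
Assume that $g\ge16/(\xi\eta^2)$. Fix a finite set $Y\subset\Delta(A)$ such that every point of $\Delta(A)$ is within distance $\sqrt\eta$ of $Y$, and let $b\doteq\max\{|A|,|Y|\}$. The quantities $R,\Lambda,\eta$ and $b$ depend only on $\xi$.

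**Definition 4.5 (Forecasting game).** The game $G_f$ has three kinds of active players.

- There are $d$ *panels* of $g$ *voters* each. Voter $i$ chooses $a_i\in A$.
- There are $k$ *forecasters*, each responsible for $D$ of the panels. A forecaster's type is a uniformly random panel among these. Its pure strategy specifies a forecast $y_j\in Y$ for each of its panels $j$.
- There is one *clerk* per panel. Clerk $j$ chooses $z_j\in Y$.

There are $gd+k+d\le n$ active players. The remaining players have one action and utility $0$. Only forecasters have more than one type.

First define a CSP game $\check G$, writing $\mathbf 1_a$ for the point mass at $a$. For each panel $j$, the responsible forecaster pays $\beta|y_j-\mathbf 1_{a_i}|^2$ to each voter $i$ in the panel, and receives $(\delta/\eta)|y_j-z_j|^2$ from clerk $j$. These are expected transfers: $D$ times the stated amount is paid when the forecaster's type is $j$, and nothing otherwise.

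In $G_f$, forecasters and clerks have the same payoffs as in $\check G$. Voter $i$ in panel $j$ instead receives
$$u_i\doteq(2-\xi/2)\,\delta\left(W_j(a_i;z)-\tfrac12\right),\qquad z=(z_1,\dots,z_d).$$

For a voter, $|u_i|\le(1-\xi/4)\delta$ and $|\check u_i|\le2\beta=\xi\delta/4$. So $G_f$ is within $\delta$ of $\check G$, and $\check G$ does not depend on $f$. The assumption on $g$ gives
$$2\delta/\eta\le\beta g\eta,\tag{2}$$
and all payoffs are bounded by $\max\{\delta,2D\beta g\}\le n\delta$.

**Proposition 4.6.** *Let $\mu$ be a $(2-\xi)\delta$-CCE of $G_f$ in which every forecaster $i$ has $\mathrm{gap}_i(s^\mu)\le\xi\eta n\delta/(32k)$. Let $\pi_j$ be the average of the marginal strategies of the voters in panel $j$. Then some $x^r(\pi)$ is an approximate fixed point of $f$.*

**Proof idea.** During training, a forecaster can do well by moving together with its voters. After marginalization, it pays for the variance of its forecasts, and this cost is summed over $\Theta(n/k)$ voters. A small gap therefore forces $y$ to be close to the deterministic list $\pi$. The clerks' regret bounds then force $z$ to be close to $\pi$ as well. The voters now face almost deterministic scores, so correlation cannot help them. Their regret bounds give the hypothesis of Lemma 4.4(3).

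Theorem 4.1 follows because a query to $G_f$ costs only $R$ evaluations of $f$.

## 5 Computing a CCE with a Small Gap

Can additional queries reduce the gap at the rate that Theorem 4.1 allows? We show that they can. The approximate CSP structure bounds the *sum* of the players' incentives to deviate, so only a few players can have a large one. We do not know which players these are, and restricting them may pass the problem on to others. Our algorithm, *RestrictAndMix*, therefore tries every small restriction and combines the results.

**Definition 5.1 (Restriction).** A *$k$-restriction* selects at most $k$ players and, for each type of each selected player, a nonempty set of allowed actions. The other players may use all their actions.

There are at most $K\doteq(n2^{bD})^k$ distinct $k$-restrictions.

> **Algorithm 1: RestrictAndMix**
>
> **Input:** query access to $G$, and parameters $k,\epsilon,\delta,U$.
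>
> 1. For each $k$-restriction $B$, run no-regret self-play in the restricted game to obtain an $\epsilon$-CCE $\mu_B$ of that game.
> 2. For each profile in the support of some $\mu_B$, query every profile obtained by changing one player's action at one type, including changes that $B$ forbids.
> 3. Return a mixture $\mu$ of the $\mu_B$ that is an $\epsilon$-CCE of $G$ and satisfies $\max_i\Gamma_i(\mu)\le n(2\delta+\epsilon)/(k+1)+\delta$, where
> $$\Gamma_i(\mu)\doteq\max_{\rho_i'}\mathbb E_{\rho\sim\mu}\left[u_i(\rho_i',\rho_{-i})-u_i(s_i^\mu,\rho_{-i})\right].$$

**Theorem 5.2.** *Let $G$ be a $\delta$-CSP $(n,D,b)$-game with payoffs bounded by $U$. Let $0\le k<n$ be an integer and $0<\epsilon\le U$. RestrictAndMix makes*
$$O\!\left(K\,nbD\,(U/\epsilon)^2\ln(2nbDK)\right)$$
*queries and, with probability at least $2/3$, returns an $\epsilon$-CCE $\mu$ with*
$$\mathrm{gap}(s^\mu)\le\frac{n(2\delta+\epsilon)}{k+1}+5\delta .$$

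**Proof idea.** Given a candidate mixture $\mu$, restrict the players with the largest $\Gamma_i(\mu)$ to actions that are nearly optimal against $\mu$, and look up the equilibrium of that restricted game. A random threshold makes this map continuous, so it has a fixed point. At the fixed point, every restriction in use allows a best response to $\mu$. Hence $\mu$ is an $\epsilon$-CCE of the unrestricted game.

The algorithm does not need to know $\check G$. It is centralized, and the theorem bounds its queries, not the running time of step 3. Together with Theorem 4.1, it determines the best possible guarantee.

**Corollary 5.3.** *Fix $\xi\in(0,1)$, take $c$ and $b$ from Theorem 4.1, and let $c'\doteq c^2/2$. Let $n$ be sufficiently large, $\ln n\le D\le c'n$ and $n^{10}\le T\le e^{c'n}$. Consider $\delta$-CSP $(n,D,b)$-games with payoffs bounded by $n\delta$. The best bound on $\mathrm{gap}(s^\mu)$ that a $T$-query algorithm can guarantee, while returning a $(2-\xi)\delta$-CCE $\mu$ with overall success probability at least $2/3$, is*
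$$\Theta\!\left(n\delta\,\min\left\{1,\frac D{\ln T}\right\}\right).$$
*The implied constants depend only on $\xi$.*

## 6 Explicitly Given Polymatrix Games

The games of Section 4 hide information in payoffs that depend on many players. The query bound also does not cover algorithms that receive exact expected utilities at mixed profiles. We next show that nearly the same loss is computationally unavoidable when $G$ is itself polymatrix and all its payoff matrices are given as input.

**Theorem 6.1.** *For every fixed $\alpha\in(0,1)$, the following problem is PPAD-hard. The input is an $n$-player polymatrix game $G$ with two actions per player and utilities in $[-1,1]$, together with a CSP game within $\delta=1/n$ of it. The output is a $(\delta/36)$-CCE $\mu$ of $G$ with $\mathrm{gap}(s^\mu)\le n^{1-\alpha}\delta$, in any representation from which its marginals can be computed in polynomial time.*

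**Proof idea.** We reduce from Pure-Circuit (Deligkas et al., 2022). Each wire becomes a large panel of voters with small stakes, and each node becomes a player whose stake is summed over its incoming panels. Low regret makes the panels copy nearly pure inputs. A small gap makes the node players evaluate their gates.

## 7 Conclusion

For algorithms that make subexponentially many pure-profile queries and reach regret $(2-\xi)\delta$, the Nash gap bound of MacQueen and Wright is optimal up to a constant factor in games with linearly many types. In the range of Corollary 5.3, a further factor of $k$ costs $e^{\Theta(kD)}$ queries. The difficulty lies in asking one distribution to have both low regret and good marginals, since each requirement alone is easy when the polymatrix game is known.

These are worst-case results for many players, and the constants in Theorem 4.1 are very poor. They say nothing about a particular game such as three-player poker. They also concern the Nash gap and the loss from marginalization. We do not claim that the subgame stability assumption in MacQueen and Wright's vulnerability theorem is needed by every algorithm.

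One gap remains for normal-form games with $n$ actions per player. For a large constant $k$, our results place the cost of reaching gap $n\delta/k$ between $n^{\Omega(k)}$ and $2^{O(kn)}$ queries. We leave its true order open.

## A Omitted Proofs

### A.1 Proof of Lemma 4.3

**The map.** Draw $\omega^1,\dots,\omega^L$ independently and uniformly from $\{-1,1\}^d$. Let $p:\mathbb R\to[-1,1]^d$ be the piecewise linear path with $p(t)=\omega^t$ for $t=1,\dots,L$, constant on $(-\infty,1]$ and on $[L,\infty)$. This path is $2$-Lipschitz. For $x\in[-1,1]^d$, define
$$\sigma_t\doteq\frac1d\sum_jx_j\omega^t_j,\qquad h_t\doteq\max\Big\{0,\ \sigma_t-\max\big(\{\tfrac1{10}\}\cup\{\sigma_{t'}:|t'-t|\ge2\}\big)\Big\},\qquad H\doteq\sum_th_t.$$
If $|t-t'|\ge2$, then $h_t$ and $h_{t'}$ cannot both be positive. So $h$ is supported on at most two consecutive indices. When $H>0$, let $\tau\doteq\sum_tt\,h_t/H$. The support of $h$ is then exactly $\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$. Define
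$$f(x)\doteq\begin{cases}\omega^1&H\le1/5,\\(2-5H)\,\omega^1+(5H-1)\,p(\tau-1)&1/5\le H\le2/5,\\p(\tau+10H-5)&2/5\le H\le3/5,\\p(\tau+1)&H\ge3/5.\end{cases}$$
The cases agree on their boundaries. The right-hand side is $20$-Lipschitz in $H$ and $2$-Lipschitz in $\tau$.

**Lipschitz constant.** Since the cube is convex, it suffices to consider $\nu\doteq\|x-x'\|\le1/100$. Use primes for quantities computed at $x'$. Each $\sigma_t$ changes by at most $\nu$, so each $h_t$ changes by at most $2\nu$. The two supports contain at most four indices in total, so
$$|H-H'|\le\sum_t|h_t-h'_t|\le8\nu.$$
If $H,H'\le1/5$, then $f(x)=f(x')$. Otherwise, assume that $H>1/5$. Some $h_{t_0}$ exceeds $1/10$, so $h'_{t_0}>0$, and both supports lie in $\{t_0-1,t_0,t_0+1\}$. Since $\sum_t(t-\tau')h'_t=0$,
$$|\tau-\tau'|=\frac1H\Big|\sum_t(t-\tau')(h_t-h'_t)\Big|\le5\cdot2\cdot8\nu=80\nu.$$
Hence $\|f(x)-f(x')\|\le20\cdot8\nu+2\cdot80\nu=320\nu$.

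**Location of approximate fixed points.** By Hoeffding's inequality, with probability at least $1-L^2e^{-d/3200}$ we have $|\frac1d\sum_j\omega_j^t\omega_j^{t'}|\le1/40$ for all $t\ne t'$. Assume this event, and let $x$ be an approximate fixed point. The definition of $f$ expresses $f(x)$ as a convex combination $\sum_t\lambda_t\omega^t$, and $|\sigma_t-\lambda_t|\le\kappa+1/40=1/20$ for every $t$. This has two consequences.

(a) If $h_t>0$, then $\sigma_t>1/10$, and so $\lambda_t>0$.

(b) Suppose that $\lambda$ is supported within some pair $\{t,t+1\}$. Then every other $\sigma_{t'}$ is at most $1/20$, and so $H\ge\sigma_t+\sigma_{t+1}-1/5\ge7/10$.

By (b), the first and third cases in the definition of $f$ are impossible, as is the second case with $\tau=1$. In the second case with $\tau>1$, we have $h_{\lceil\tau\rceil}>0$ and $\lambda_{\lceil\tau\rceil}=0$, contradicting (a). In the fourth case with $\tau<L$, we have $h_{\lfloor\tau\rfloor}>0$ and $\lambda_{\lfloor\tau\rfloor}=0$, again contradicting (a). Therefore $\tau=L$, and in particular $\sigma_L>1/10$.

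**Evaluations.** We use the standard argument that a random chain is discovered one step at a time (see, for example, Carmon et al., 2020). Fix the algorithm's random choices. For $0\le q<L$, define $f_q$ in the same way as $f$, but with $\sigma_t$ replaced by $0$ for all $t>q$. Then $f_q$ depends only on $\omega^1,\dots,\omega^{q+1}$. Moreover, $f_q(x)=f(x)$ whenever $\sigma_t\le1/10$ for all $t>q$.

Consider a modified run in which evaluation number $q$ is answered using $f_{q-1}$. In this run, the $q$th point depends only on $\omega^1,\dots,\omega^{q-1}$. For each $t\ge q$, Hoeffding's inequality shows that this point has $\sigma_t>1/10$ with probability at most $e^{-d/200}$.

With probability at least $1-L^2e^{-d/200}$, this happens for no pair $q\le t\le L$. In that case the modified run coincides with the true run, by induction on $q$, and every evaluated point has $\sigma_L\le1/10$. So an approximate fixed point is evaluated with probability at most
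$$L^2e^{-d/200}+L^2e^{-d/3200}\le2/L,$$
where we used $L^3\le e^{d/3200}$. ∎

### A.2 Proof of Lemma 4.4

Start with $W_j^0\equiv1$, and write $M_j^r\doteq\sum_a\pi_j(a)W_j^r(a)$. For $r=1,\dots,R$, define
$$x_j^r\doteq\frac{\sum_a\pi_j(a)W_j^{r-1}(a)\,a_r}{\max\{M_j^{r-1},\zeta\}},\qquad F^r\doteq f(x^r)-x^r,$$
$$W_j^r(a)\doteq W_j^{r-1}(a)\Big(1-\tfrac12\max\{0,-a_rF_j^r\}\Big).$$
In this proof, $a_r$ denotes the $r$th coordinate of $a\in A$. We have $x^r\in[-1,1]^d$ and $|F_j^r|\le2$, so every factor lies in $[0,1]$. The procedure returns $W_j\doteq W_j^R$.

**Claim 1.** Choose each $a_r$ so that $a_rF_j^r\ge0$. Then every factor equals $1$.

**Claim 2.** Use primes for quantities computed at $\pi'$. Let
$$\nu_j\doteq\sum_a|\pi_j(a)-\pi_j'(a)|,\qquad\chi_j^r\doteq\max_a|W_j^r(a)-W_j'^{\,r}(a)|.$$
The numerator and denominator of $x_j^r$ each change by at most $\nu_j+\chi_j^{r-1}$. The ratios lie in $[-1,1]$ and the denominators are at least $\zeta$, so
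$$|x_j^r-x_j'^{\,r}|\le2(\nu_j+\chi_j^{r-1})/\zeta .$$
Also, $\|F^r-F'^{\,r}\|\le321\|x^r-x'^{\,r}\|$ and $\chi_j^r\le\chi_j^{r-1}+\frac12|F_j^r-F_j'^{\,r}|$. Together these give
$$\|\nu\|+\|\chi^r\|\le(1+321/\zeta)\left(\|\nu\|+\|\chi^{r-1}\|\right).$$
Since $\chi^0=0$ and $\|\nu\|\le2^{R/2}\|\pi-\pi'\|$, we obtain $\frac1d\sum_j\chi_j^R\le\|\chi^R\|\le\Lambda\|\pi-\pi'\|$.

**Claim 3.** Suppose that $M_j^R\ge\zeta$. Then $M_j^r\ge\zeta$ for all $r$, so $x_j^r$ is the mean of $a_r$ under the distribution $\pi_jW_j^{r-1}/M_j^{r-1}$. If $F_j^r\ne0$, then under this distribution $a_r$ has the opposite sign to $F_j^r$ with probability
$$\frac{1-\operatorname{sign}(F_j^r)\,x_j^r}2\ge\frac{|F_j^r|}2 .$$
The inequality holds because $x_j^r+F_j^r\in[-1,1]$. Therefore
$$M_j^r/M_j^{r-1}\le1-(F_j^r)^2/4\le e^{-(F_j^r)^2/4},$$
which is also true when $F_j^r=0$. Multiplying over $r$ gives $\sum_r(F_j^r)^2\le4\ln(1/\zeta)$.

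For each of the at most $\kappa^2d/8$ remaining indices $j$, we have $\sum_r(F_j^r)^2\le4R$. Hence
$$\frac1R\sum_r\|F^r\|^2\le\frac{4\ln(1/\zeta)}R+\frac{\kappa^2}2\le\kappa^2,$$
and some $r$ has $\|F^r\|\le\kappa$. ∎

### A.3 Proof of Proposition 4.6

All expectations are under $\mu$. For each panel $j$, choose $\hat y_j\in Y$ with $|\hat y_j-\pi_j|^2\le\eta$.

**Forecasters.** For a fixed forecast $\bar y\in Y$,
$$\sum_{i\in\text{panel }j}\mathbb E|\bar y-\mathbf 1_{a_i}|^2=g\left(|\bar y-\pi_j|^2+1-|\pi_j|^2\right).$$
Under $s^\mu$, a forecaster is independent of the voters, and each clerk pays it an amount in $[0,2\delta/\eta]$. By switching to the forecasts $\hat y_j$, it therefore gains at least
$$\sum_j\Big(\beta g\big(\mathbb E|y_j-\pi_j|^2-\eta\big)-\frac{2\delta}\eta\Big)\ge\beta g\sum_j\big(\mathbb E|y_j-\pi_j|^2-2\eta\big).$$
The sums run over its $D$ panels, and the inequality is (2). Since $g\ge n/(4d)$, the forecaster's gap is at most $\xi\eta n\delta/(32k)\le\beta gD\eta$. Summing over the $k$ forecasters gives
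$$\mathbb E\|y-\pi\|^2\le3\eta.\tag{3}$$

**Clerks.** Clerk $j$ has regret at most $2\delta$ for the fixed action $\hat y_j$. Thus
$$\mathbb E|y_j-z_j|^2\le\mathbb E|y_j-\hat y_j|^2+2\eta.$$
By (3) and the triangle inequality in $L^2(\mu)$, we have $\mathbb E\|y-\hat y\|^2\le(\sqrt3+1)^2\eta\le8\eta$. Averaging over $j$ gives $\mathbb E\|y-z\|^2\le10\eta$. Hence
$$\mathbb E\|z-\pi\|\le(\sqrt{10}+\sqrt3)\sqrt\eta\le5\sqrt\eta.\tag{4}$$

**Voters.** Let $\mathrm{err}_j\doteq\mathbb E\max_a|W_j(a;z)-W_j(a;\pi)|$. By Lemma 4.4(2) and (4), the average of $\mathrm{err}_j$ over $j$ is at most $5\Lambda\sqrt\eta=\kappa^2\zeta/16$. By Markov's inequality, $\mathrm{err}_j\le\zeta/2$ for all but at most $\kappa^2d/8$ panels.

Fix such a panel $j$, and choose $a^*$ with $W_j(a^*;\pi)=1$. For every voter $i$ in the panel, the regret bound for $a^*$ gives
$$1-\mathbb E\,W_j(a_i;\pi)-2\,\mathrm{err}_j\le\mathbb E\big[W_j(a^*;z)-W_j(a_i;z)\big]\le\frac{2-\xi}{2-\xi/2}\le1-\frac\xi4=1-2\zeta.$$
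The first inequality allows any correlation between $a_i$ and $z$, because the maximum in $\mathrm{err}_j$ is inside the expectation. So $\mathbb E\,W_j(a_i;\pi)\ge\zeta$. Averaging over the panel gives $\sum_a\pi_j(a)W_j(a;\pi)\ge\zeta$, and Lemma 4.4(3) applies. ∎

### A.4 Proof of Theorem 4.1

Take $b$ as in Section 4.3. Choose $d_0$, depending only on $\xi$, such that for all $d\ge d_0$ the number $L=\lfloor e^{d/10^4}\rfloor$ satisfies
$$R\left(e^{d/20000}+1\right)\le L\qquad\text{and}\qquad2/L\le e^{-d/20000}.$$
Let
$$c\doteq\min\left\{\frac1{d_0},\ \frac1{20000},\ \frac{\xi\eta}{32},\ \frac1{2\lceil16/(\xi\eta^2)\rceil}\right\}.$$
If $1/c\le d=kD\le cn$, then $d\ge d_0$ and $g\ge16/(\xi\eta^2)$, so Definition 4.5 applies. Draw $f$ from Lemma 4.3 and let $G=G_f$.

Given an algorithm that makes at most $e^{cd}$ queries, answer each query with $R$ evaluations of $f$. When it outputs $\mu$, form $\pi$ and evaluate $f$ at $x^1(\pi),\dots,x^R(\pi)$. This uses at most $L$ evaluations in total.

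Every forecaster has $u_i=\check u_i$. So if neither conclusion of the theorem holds, then $\mu$ satisfies the hypotheses of Proposition 4.6, and we have evaluated an approximate fixed point. By Lemma 4.3, this has probability at most $2/L\le e^{-cd}$. ∎

### A.5 Proof of Theorem 5.2

We begin with the summation argument of Cai et al. (2016) and MacQueen and Wright (2023), keeping the bound on the whole sum.

**Lemma A.1.** *If $\mu$ is an $\epsilon$-CCE of a $\delta$-CSP game, then $\sum_i\Gamma_i(\mu)\le n(2\delta+\epsilon)$. Moreover, $\Gamma_i(\mu)\ge0$ and $\mathrm{gap}_i(s^\mu)\le\Gamma_i(\mu)+4\delta$ for every $i$.*

*Proof.* Let $V_i(s_i)\doteq\mathbb E_\mu[u_i(s_i,\rho_{-i})]$, so that $\Gamma_i(\mu)=\max_{s_i}V_i(s_i)-V_i(s_i^\mu)\ge0$. Since $\check G$ is polymatrix, $\mathbb E_\mu[\check u_i(s_i,\rho_{-i})]=\check u_i(s_i,s^\mu_{-i})$. Thus $V_i(s_i)$ is within $\delta$ of $\check u_i(s_i,s^\mu_{-i})$, and within $2\delta$ of $u_i(s_i,s^\mu_{-i})$. The second estimate gives the bound on $\mathrm{gap}_i$. The first estimate and the CCE condition give
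$$\Gamma_i(\mu)\le\epsilon+\mathbb E_\mu[u_i(\rho)]-V_i(s_i^\mu)\le\epsilon+2\delta+\mathbb E_\mu[\check u_i(\rho)]-\check u_i(s^\mu).$$
The last two terms cancel when summed over $i$, because $\check G$ is constant-sum. ∎

**Queries.** In each restricted game, let each type $\theta$ of each player $i$ run exponential weights over its allowed actions. In every round, all these learners sample their actions independently, which gives a pure profile $\rho$. By (1), $O(nbD)$ queries reveal every vector $v_i(\theta,\cdot\,;\rho_{-i})$ up to an additive constant. This supplies the learners' feedback and also covers step 2.

After $T_0$ rounds, with probability at least $1-\phi$, a learner's average realized regret is
$$O\!\left(U\Pr[i\text{ has type }\theta]\sqrt{\ln(b/\phi)/T_0}\right)$$
(Cesa-Bianchi and Lugosi, 2006, Section 4.2). Take $\phi=1/(3nDK)$ and sum over each player's types. For some $T_0=O((U/\epsilon)^2\ln(2nbDK))$, with probability at least $2/3$ every empirical distribution $\mu_B$ is an $\epsilon$-CCE of its restricted game. We assume this event from now on.

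The total number of queries is $O(KnbDT_0)$. By (1), their answers determine all regrets and all $\Gamma_i$ as functions of the mixture weights, so step 3 needs no further queries. It remains to show that the mixture sought in step 3 exists.

**A continuous map.** Let $\mathcal C$ be the convex hull of the $\mu_B$. For $\mu\in\mathcal C$, define
$$\ell_i^\mu(\theta,a)\doteq\max_{a'}\mathbb E_\mu[v_i(\theta,a';\rho_{-i})]-\mathbb E_\mu[v_i(\theta,a;\rho_{-i})]\ge0.$$
By (1),
$$\Gamma_i(\mu)=\sum_{\theta,a}\Pr\nolimits_\mu[\rho_i(\theta)=a]\,\ell_i^\mu(\theta,a).\tag{5}$$
Let $\Gamma_*(\mu)$ be the $(k+1)$st largest of $\Gamma_1(\mu),\dots,\Gamma_n(\mu)$. For $t\in(0,\delta)$, let $B(\mu,t)$ select the players with $\Gamma_i(\mu)>\Gamma_*(\mu)+t$, and allow them exactly the actions with $\ell_i^\mu(\theta,a)\le t/D$. At most $k$ players are selected, and every type has an action with $\ell_i^\mu=0$. So $B(\mu,t)$ is a $k$-restriction. Define
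$$\Psi(\mu)\doteq\frac1\delta\int_0^\delta\mu_{B(\mu,t)}\,dt\in\mathcal C.$$
The restriction $B(\mu,t)$ is determined by comparing $t$ with finitely many continuous functions of $\mu$. As $\mu'\to\mu$, the set of $t$ with $B(\mu',t)\ne B(\mu,t)$ therefore has measure tending to $0$. Thus $\Psi$ is continuous, and Brouwer's theorem gives $\mu\in\mathcal C$ with $\Psi(\mu)=\mu$.

**The fixed point is an $\epsilon$-CCE.** Fix a player $i$, and let $\rho_i^*$ choose an action with $\ell_i^\mu=0$ at every type. This is a best fixed deviation against $\mu$, and it is allowed in $B(\mu,t)$ for every $t$. Player $i$ therefore has regret at most $\epsilon$ for $\rho_i^*$ under each $\mu_{B(\mu,t)}$. Averaging over $t$ gives the same bound under $\mu$.

**The fixed point has a small gap.** Lemma A.1 now gives $\Gamma_*(\mu)\le n(2\delta+\epsilon)/(k+1)$. Suppose that $\Gamma_i(\mu)>\Gamma_*(\mu)+\delta$ for some $i$. Then $i$ is selected for every $t$, so under $\mu=\Psi(\mu)$ it uses only actions with $\ell_i^\mu\le\delta/D$. By (5), $\Gamma_i(\mu)\le\delta$, which is a contradiction.

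Hence $\mu$ meets the conditions of step 3. By Lemma A.1, every mixture that meets them has the claimed gap. ∎

### A.6 Proof of Corollary 5.3

For the lower bound, take $k=\lceil\ln T/(cD)\rceil$. Then $T\le e^{ckD}$ and
$$1/c\le kD\le D+(\ln T)/c\le cn.$$
By Theorem 4.1, gap $cn\delta/k$ cannot be guaranteed. Moreover, $1/k\ge\frac12\min\{1,cD/\ln T\}$.

For the upper bound, apply Theorem 5.2 with $\epsilon=\delta$, $U=n\delta$, and the largest integer $k\ge0$ for which $K\le\sqrt T$. Then $k\le\ln T<n$. The number of queries is $O(\sqrt T\,n^4\ln T)$, which is at most $T$ when $T\ge n^{10}$ and $n$ is large. Since $\ln n\le D$, the maximality of $k$ gives
$$k+1\ge\max\left\{1,\frac{\ln T}{2(b+1)D}\right\}.$$
The gap is at most $3n\delta/(k+1)+5\delta$. This is $O(n\delta\min\{1,D/\ln T\})$, because $\ln T\le n$. ∎

### A.7 Proof of Theorem 6.1

An instance of Pure-Circuit has a set $V$ of nodes and a set of gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.

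- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**The game.** Let $n\doteq\lceil(432|V|)^{\lceil1/\alpha\rceil}\rceil$, $\delta\doteq1/n$ and $g\doteq\lfloor n/(3|V|)\rfloor$. Then $g\ge n/(4|V|)$, so
$$n^{1-\alpha}\delta\le\frac{n\delta}{432|V|}\le\frac{g\delta}{108}.\tag{6}$$
Call $(v,w)$ a *wire* if $v$ is an input and $w$ an output of the same gate. There are at most $2|V|$ wires. Create one player for each node and a panel of $g$ voters for each wire. Add players with utility $0$ to reach $n$ players. Every player has actions $\{0,1\}$.

A voter $i$ on wire $(v,w)$ receives $\delta/4$ if $a_i=a_v$, and $-\delta/4$ otherwise. For each voter $i$ on an incoming wire, the node player $w$ receives
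$$\delta\,a_w\cdot\begin{cases}1/4-a_i&\text{if $w$ is the output of a NOR gate},\\a_i-1/3&\text{if $w$ is the first output of a PURIFY gate},\\a_i-2/3&\text{if $w$ is the second output of a PURIFY gate}.\end{cases}$$
This defines a polymatrix game $G$ of polynomial size with utilities in $[-1,1]$.

In $\check G$, node players have the same utilities, and each voter's utility is the negative of its displayed term. This game is CSP. Each displayed term has absolute value at most $3\delta/4$, so $G$ is within $\delta$ of $\check G$.

**Decoding.** Let $\mu$ be a $(\delta/36)$-CCE with $\mathrm{gap}(s^\mu)\le n^{1-\alpha}\delta$. Write $p_v\doteq\Pr_\mu[a_v=1]$, and let $\pi_{vw}$ be the average of $\Pr_\mu[a_i=1]$ over the voters on wire $(v,w)$. Assign node $v$ the value $0$ if $p_v\le1/18$, the value $1$ if $p_v\ge17/18$, and $\bot$ otherwise.

For a voter $i$ on wire $(v,w)$, the regret bounds for the two fixed actions give
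$$\Pr\nolimits_\mu[a_i\ne a_v]\le\min\{p_v,1-p_v\}+1/18.$$
Hence $\pi_{vw}\le1/6$ if $v$ has value $0$, and $\pi_{vw}\ge5/6$ if $v$ has value $1$.

Against $s^\mu$, node player $w$ earns $0$ from action $0$ and $g\delta Q_w$ from action $1$. For a NOR gate with inputs $v$ and $v'$, we have $Q_w=1/2-\pi_{vw}-\pi_{v'w}$. For the first and second outputs of a PURIFY gate with input $v$, we have $Q_w=\pi_{vw}-1/3$ and $Q_w=\pi_{vw}-2/3$, respectively.

The two outputs of a PURIFY gate must read the same number, so we make one modification to the game: *the two wires of each PURIFY gate share a single panel, and its voters' own payoffs are unchanged.* In $\check G$, such a voter pays both displayed terms. Their sum has absolute value at most $\delta$, so we also halve every displayed term, for both kinds of gate. A voter's utility in $\check G$ then has absolute value at most $\delta/2$, and $G$ remains within $\delta$ of $\check G$. To compensate for the halving, replace $432$ by $864$ in the definition of $n$, so that (6) becomes $n^{1-\alpha}\delta\le g\delta/216$. The bounds on $\pi_{vw}$ are unaffected, and action $1$ now earns $g\delta Q_w/2$. The reduction outputs this modified game.

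If $|Q_w|\ge1/6$, then $w$ plays its worse action with probability at most $(1/216)/(1/12)=1/18$. So $w$ has value $1$ when $Q_w\ge1/6$, and value $0$ when $Q_w\le-1/6$. We can now check the gates.

- **NOR.** If both inputs are $0$, then $Q_w\ge1/6$. If either input is $1$, then $Q_w\le-1/3$.
- **PURIFY.** The two outputs read the same panel, so their values of $Q$ differ by exactly $1/3$. At least one of them therefore has $|Q|\ge1/6$. If the input is $0$, both have $Q\le-1/6$. If the input is $1$, both have $Q\ge1/6$.

The assignment satisfies every gate, and it is computed from the marginals of $\mu$ in polynomial time. ∎
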